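# Heterogeneous Quantile Partial Effects in Nonseparable Panel Data Models: Minimax Rates from Short to Long Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study panels in which a conditional quantile of the outcome is an unknown, nonseparable function $Q(x,\alpha_i)$ of $d$ regressors and $p$ latent individual effects. The target is the quantile partial effect $\partial_xQ(x,a)$ as a function of both arguments. We assume that $Q$ and, near zero, the error distribution functions have $s\ge2$ bounded derivatives, that each individual's observations are i.i.d. over time, and that the relevant densities are bounded above and below. We also assume that the effects are bounded and are determined by an individual's conditional quantiles at $p$ known points.

We find the minimax rate under uniform loss, up to constants, for all $T\ge2$ and $N\ge T^{p/(2s)}$. It equals the rate of a regression on $d+p$ observed variables with $NT$ observations if and only if $N=O(T^{s-1+(d+p)/2}\log T)$. Past this threshold it improves only logarithmically in $N$, until it reaches $T^{-(s-1)}$, the worst-case diameter of the identified set. If $N\gg T^{(d+p+2)/(2s-2)}\log T$, the whole partial effect function of a single individual can be estimated at rate $T^{-1/2}$, with a Gaussian limit.

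**Keywords:** Panel data, quantile regressions, nonseparable models, incidental parameters, minimax rates.

**JEL codes:** C14, C21, C23.

## 1 Introduction

Fix $\tau\in(0,1)$ and consider the model

$$
Y_{it}=Q(X_{it},\alpha_i)+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$

Here $X_{it}\in\mathbb R^d$ is observed, $\alpha_i\in\mathbb R^p$ is not, and for each individual the $\tau$-th quantile of $u_{it}$ given $X_{it}$ is zero. The function $Q$ is unknown. We want to learn the *quantile partial effect* (QPE)

$$
\beta(x,a)=\partial_xQ(x,a).
$$

Chen (2019) starts from a model of this kind with $p=1$ and takes this derivative as the target. The estimation theory in that paper covers the additive case $Q(x,a)=q(x)+a$, in which all individuals have the same QPE. It requires $N\ll T^{2/(d+4)}$ for a local linear estimator, and $N\asymp Th^d$ for a smoothed version with bandwidth $h$. Even an interaction term $X_{it}\alpha_i$ falls outside the theory. This leaves open how well a QPE that varies across individuals can be estimated, and how long the panel must be.

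We answer both questions for model (1), under the smoothness, sampling and overlap conditions of Section 4. Let $Q$ have $s\ge2$ derivatives, and put

$$
k=2s+d+p,\qquad \Lambda=\frac{N}{T^{k/2-1}\log T}.
$$

For $T\ge2$ and $N\ge T^{p/(2s)}$, the minimax risk for $\beta$ under uniform loss has the following order.

| Shape of the panel | Minimax risk |
|---|---|
| $\Lambda\le e$ | $\big(\log T/(NT)\big)^{(s-1)/k}$ |
| $e\le\Lambda\le e^T$ | $(T\log\Lambda)^{-(s-1)/2}$ |
| $\Lambda\ge e^T$ | $T^{-(s-1)}$ |

In the first regime, observing the individual effects would not improve the rate. For $d=p=1$ and $s=3$, this regime extends to $N\asymp T^3\log T$. In the second regime, more individuals help only logarithmically. In the third, the risk is set by lack of identification. We also show that, when $N$ is large enough, pooling removes the curse of dimensionality for a single individual: $\beta(\cdot,\alpha_i)$ can be estimated uniformly at rate $T^{-1/2}$.

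There are two difficulties. First, we do not assume that any known moment reveals $\alpha_i$, because the distributions of the regressors and the errors may differ across individuals in ways that $\alpha_i$ does not determine. Measuring $\alpha_i$ therefore requires $Q$, and estimating $Q$ requires $\alpha_i$. We break this circle with a normalization under which the measured effect is insensitive to errors in $Q$.

Second, $\alpha_i$ can be measured only to within $T^{-1/2}$. We remove the resulting bias with polynomials of binomial counts. A polynomial of degree $m\lesssim T$ resolves the effects to within $1/m$ and inflates the variance by a factor $\exp(Cm^2/T)$. Our lower bound shows that the resulting rate cannot be improved.

**Other Related Literature**

For linear quantile models with additive effects, the large $T$ theory is due to Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) derive and correct the leading bias of the unsmoothed estimator. Khan and Tamer (2026) characterize the identified set for fixed $T$. In these papers the slope is common to all individuals.

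For nonseparable models with fixed $T$, identification results rest on completeness conditions (Hu and Schennach, 2008; Arellano and Bonhomme, 2016) or on additive errors and deconvolution (Evdokimov, 2010). Chernozhukov et al. (2013, 2026) study effects in which the heterogeneity has been integrated out. The closest large $T$ work treats heterogeneity as a smooth function of a low-dimensional latent variable. Bonhomme, Lamadon and Manresa (2022) cluster individuals on injective moments, and Feng (2023) uses matching and local principal components. We know of no earlier minimax rate for the function $\beta(x,a)$ in model (1).

Several of our tools are borrowed. Unbiased estimation of polynomials, paired with moment-matching lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The scales $(T\log N)^{-1/2}$ and $T^{-1}$ appear in the estimation of a binomial mixing distribution (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Logarithmic rates for regression with a noisy regressor are due to Fan and Truong (1993). Bonhomme, Jochmans and Weidner (2024) develop higher-order removal of incidental-parameter bias in likelihood models. We also use the median of means (Nemirovsky and Yudin, 1983).

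**Structure of the Paper**

Section 2 describes the model, Section 3 constructs the estimators, and Section 4 states the results. Section 5 concludes. The appendix contains the proofs.

## 2 The Model and Some Examples

Let $|\cdot|$ be the maximum norm, $\mathcal X=[0,1]^d$ and $\mathcal A_\rho=[-\rho,\rho]^p$. Individual $i$ is described by the effect $\alpha_i$ and by the law $P_i$ of $(X_{it},u_{it})$. Under $P_i$, the regressors have density $f_{X,i}$, and the error has conditional distribution function $F_i(\cdot|x)$ with $F_i(0|x)=\tau$. Its conditional density near zero is $f_i(\cdot|x)$. The dependence between $\alpha_i$ and $P_i$ is unrestricted.

Relabelling the effects changes $Q$ without changing the data, so a normalization is needed. We suppose that there are known, distinct points $x_1,\dots,x_p\in\mathcal X$ at which an individual's conditional quantiles determine the effects. We use these quantiles as labels:

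$$
Q(x_j,a)=a_j,\qquad j=1,\dots,p. \tag{2}
$$

Thus $\beta(x,a)$ is the QPE at $x$ of the individuals whose conditional quantiles at the reference points equal $a$. For $p=1$, this asks for strict monotonicity in the effect at one value of $x$. The quantile curves of different individuals may cross elsewhere.

- **Example 1:** $Q(x,a)=q(x)+a$ with $q(x_1)=0$. This is the additive model.
- **Example 2:** $Y_{it}=\theta X_{it}+A_i+X_{it}A_i+\sqrt{1+\gamma X_{it}^2}\,\epsilon_{it}$, with $\epsilon_{it}$ independent of $(X_{it},A_i)$. This is the example excluded in Chen (2019). Take $x_1=0$ and let $\alpha_i$ be $A_i$ plus the $\tau$-th quantile of $\epsilon_{it}$.
- **Example 3:** The conditional quantile is $\Phi\big(\theta_0(x)+A_{i1}\theta_1(x)+A_{i2}\theta_2(x)\big)$. All four functions are unknown and smooth, $\Phi'>0$, and the matrix $(\theta_l(x_j))_{j,l\le2}$ is invertible. Here $p=2$.

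## 3 The Estimators

Define

$$
h_o=\Big(\frac{\log T}{NT}\Big)^{1/k},\qquad L=\min\{T,\log(e+\Lambda)\},\qquad h=\max\{h_o,(TL)^{-1/2}\}. \tag{3}
$$

Note that $h_o=T^{-1/2}\Lambda^{-1/k}$ and $h\ge1/T$. The construction uses the bound $B$ of Section 4, a small constant $r$, and large constants $C_1,C_2,T_0$. They are chosen in that order and do not depend on $N$ or $T$.

**A working normalization.** Take cubes $\mathcal X_j\subset\mathcal X$ of side $r$ with $x_j\in\mathcal X_j$, and let

$$
\phi_j(a)=r^{-d}\int_{\mathcal X_j}Q(x,a)\,dx .
$$

Under Assumption (A2) below, $\phi$ is within $O(r)$ of the identity in $C^1$. Hence $Q^*(x,a)=Q(x,\phi^{-1}(a))$ is defined on $\mathcal X\times\mathcal A$, where $\mathcal A=\mathcal A_{9/2}$. Its derivatives of orders $1$ to $s$ are bounded by a constant $B_1$ that does not depend on $r$.

Let $\mathcal G$ be the convex set of $C^s$ functions $G$ on $\mathcal X\times\mathcal A$ that obey these bounds and satisfy

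$$
r^{-d}\int_{\mathcal X_j}G(x,a)\,dx=a_j\qquad\text{for all }a\text{ and }j. \tag{4}
$$

Then $Q^*\in\mathcal G$. Write $\|\cdot\|_{\mathcal D}$ for the supremum over $\mathcal D=\mathcal X\times\mathcal A_{3/2}$. To *project* a function with tolerance $\varepsilon$ is to pick an element of $\mathcal G$ whose $\|\cdot\|_{\mathcal D}$-distance to it is within $\varepsilon$ of the infimum. A countable dense subset of $\mathcal G$ makes the choice measurable.

**Two polynomials.** Let $R=s+p$, and let $\mathsf T_m$ be the Chebyshev polynomial of odd degree $m$. Set

$$
W_m(w)=\Big(\frac{\mathsf T_m(\zeta)}{m\zeta}\Big)^{2R}\ \text{ with }\ \zeta=\frac{w-\tau}2,
\qquad K_m(w)=m\,W_m(w)\,g_m\big(m(w-\tau)\big).
$$

Here $g_m$ is the polynomial of degree less than $s$ for which

$$
\int_0^1K_m(w)(w-\tau)^j\,dw=\mathbf 1\{j=0\},\qquad j=0,\dots,s-1. \tag{5}
$$

For a polynomial $P(w)=\sum_jp_jw^j$ of degree at most $n$, put $\widehat P(S)=\sum_jp_j\binom Sj/\binom nj$. This is unbiased for $P(w)$ when $S\sim\mathrm{Bin}(n,w)$.

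**The update.** The update takes a function $G\in\mathcal G$, an accuracy $\eta$ and a fresh set of individuals. Put

$$
\ell=r\eta^{1/s},\qquad T_1=\lfloor T/(2p+1)\rfloor,\qquad n=\lfloor r^dT_1/(2B)\rfloor .
$$

Let $m$ and $\bar m$ be the smallest odd integers that are at least $1/\ell$ and $\max\{m,\sqrt n\}$, respectively.

Split the periods into $2p+1$ blocks of length $T_1$. For $j\le p$, in each of blocks $j$ and $p+j$, keep the first $n$ periods with $X_{it}\in\mathcal X_j$. For $l\le 2p$, let $S_{il}(b)$ count the kept periods of block $l$ with $Y_{it}\le G(X_{it},b)$.

Partition $\mathcal D$ into cells $I\times I'$, where $I\subset\mathcal X$ and $I'\subset\mathcal A_{3/2}$ are cubes with sides in $[\ell/2,\ell]$. For a cell with centre $(x_I,a)$ and a shift $z\in r\eta\mathbb Z\cap[-\eta,\eta]$, define

$$
\hat\mu_i(b)=\frac1{T_1\operatorname{vol}(I)}\sum_{t\in\text{last block}}\mathbf 1\{X_{it}\in I\}\big(\mathbf 1\{Y_{it}\le G(X_{it},b)+z\}-\tau\big),
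$$

$$
V_i=\prod_{j=1}^p\widehat W_m(S_{ij}(a)),\qquad
Z_i(z)=\int_{\mathcal A}\prod_{j=1}^p\widehat K_{\bar m}(S_{i,p+j}(b))\,\hat\mu_i(b)\,db .
$$

Put $\Psi_i(z)=V_iZ_i(z)$, or $\Psi_i(z)=0$ if some block has fewer than $n$ periods to keep. The factor $V_i$ selects individuals whose effects are near $a$. The factor $Z_i$ evaluates the quantile score at the individual's own effect, with small bias.

Use $n_1$ groups of $n_2(\ell)$ individuals each, where

$$
n_1=\lceil 8(s+d+p+1)\log T\rceil,\qquad
n_2(\ell)=\big\lceil C_1e^{C_1/(T\ell^2)}\big(\ell^{-p}+T^{-1}\ell^{-k}\big)\big\rceil .
$$

In each cell, let $\hat z$ minimize the absolute value of the median of the group means of $\Psi_i(z)$. Add $\hat z$ to $G$ on that cell. The output is the projection of the resulting function with tolerance $r\eta$.

**The starting value.** Let $\eta_0=r^{2s}$, and partition $\mathcal X$ into equal cubes with side in $[r\eta_0/2,r\eta_0]$. For each of the first $\lceil\log^2T\rceil$ individuals, let $\tilde Q_i$ equal, on each cube, the sample $\tau$-th quantile of that individual's outcomes there (zero if there are none). Let $\tilde\alpha_{ij}$ be the average of $\tilde Q_i$ over $\mathcal X_j$.

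Set $\tilde G(x,a)=\tilde Q_i(x)$ for the $i$ whose $\tilde\alpha_i$ is nearest to $a$. Let $G_0$ be the projection of $\tilde G$ with tolerance $r\eta_0$.

**The final estimators.** Starting from $G_0$, apply the update with $\eta=\eta_0,\eta_0/2,\eta_0/4,\dots$ for as long as $\ell\ge C_2h$. Each update uses new individuals, and the proof shows that there are enough of them. Call the result $\hat G$. If $T<T_0$, let $\hat G$ be any fixed element of $\mathcal G$.

For $a\in\mathcal A_1$, let $\hat\phi(a)$ solve $\hat G(x_j,\hat\phi(a))=a_j$ for $j\le p$. The estimators are

$$
\hat Q(x,a)=\hat G(x,\hat\phi(a)),\qquad \hat\beta=\partial_x\hat Q .
$$

## 4 Asymptotic Results

### 4.1 The Minimax Rate

Fix an integer $s\ge2$ and a constant $B\ge1$. Let $\mathcal P$ be the set of models that satisfy the following assumptions.

- **(A1)** The pairs $(\alpha_i,P_i)$ are i.i.d. Given them, the $(X_{it},u_{it})$ are independent over $i$ and $t$, with law $P_i$.
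- **(A2)** $Q\in C^s(\mathcal X\times\mathcal A_5)$ satisfies (2), and its partial derivatives of orders $1$ to $s$ are bounded by $B$.
- **(A3)** $\alpha_i$ takes values in $\mathcal A_4$. Its density is at most $B$, and is at least $1/B$ on $\mathcal A_2$.
- **(A4)** Almost surely, for all $x\in\mathcal X$, we have $1/B\le f_{X,i}(x)\le B$ and $F_i(0|x)=\tau$. On $[-1/B,1/B]$, the function $F_i(\cdot|x)$ is $C^s$, its derivatives of orders $1$ to $s$ are bounded by $B$, and $f_i(\cdot|x)\ge1/B$. The function $\kappa_i(x)=f_{X,i}(x)f_i(0|x)$ is $B$-Lipschitz.

**Remark 1.1:** Assumptions (A1) and (A4) parallel (A2)–(A4) of Chen (2019). They restrict a single quantile and need no moments of the errors. We assume neither completeness nor any smoothness of the density of $\alpha_i$.

Write $\|\cdot\|_\infty$ for the supremum over $\mathcal X\times\mathcal A_1$. The constants below depend only on $(\tau,s,d,p,B,x_1,\dots,x_p)$.

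**Theorem 1.** *Suppose that $T\ge2$ and $N\ge T^{p/(2s)}$. With $h$ as in (3),*

$$
\sup_{\mathcal P}\mathbb E\|\hat Q-Q\|_\infty\le Ch^s,\qquad
\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta\|_\infty\le Ch^{s-1}.
$$

**Theorem 2.** *Suppose that $B\ge B_0$, where $B_0$ depends only on $(\tau,s,d,p,x_1,\dots,x_p)$.*

*(i) For all $N\ge1$ and $T\ge2$, all estimators $\tilde Q$ and $\tilde\beta$ satisfy*

$$
\sup_{\mathcal P}\mathbb E\|\tilde Q-Q\|_\infty\ge ch^s,\qquad
\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta\|_\infty\ge ch^{s-1}.
$$

*(ii) For all sufficiently large $T$, these bounds hold with $h_o$ in place of $h$ even if the $\alpha_i$ are observed.*

*(iii) For every $T\ge2$, there are two models in $\mathcal P$ that give the same law to the data and whose QPEs satisfy $\|\beta-\beta'\|_\infty\ge cT^{-(s-1)}$.*

**Remark 1.2:** The models used for Theorem 2 have uniform regressors that are independent of the effects. In them, the law of $Y_{it}$ given $(X_{it},\alpha_i)$ belongs to a known one-parameter family. So the endogeneity and the individual-specific distributions allowed by (A1)–(A4) cost nothing in the rate.

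Stone's (1982) rate for a first derivative, under uniform loss, with $NT$ observations on $d+p$ regressors, is $(\log(NT)/(NT))^{(s-1)/k}$.

**Corollary 1.** *Let $B\ge B_0$.*

*(i) Along sequences with $T\ge2$ and $N\ge T^{p/(2s)}$, the minimax risk for $\beta$ has the order of Stone's rate if and only if*

$$
N=O\big(T^{s-1+(d+p)/2}\log T\big).
$$

*(ii) For $T\ge2$, the supremum of $\|\beta-\beta'\|_\infty$ over observationally equivalent pairs in $\mathcal P$ has order $T^{-(s-1)}$.*

**Remark 1.3:** The threshold in (i) is the point where the oracle bandwidth $h_o$ equals $T^{-1/2}$, the precision with which one individual's effects can be measured. It increases with $d$ and $p$, because the oracle bandwidth does.

### 4.2 Asymptotic Distribution of an Individual QPE

Consider an individual who was not used to compute $\hat Q$, for instance one who was left out of the sample. Condition on this individual's $(\alpha_i,P_i)$. With $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$, let

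$$
\hat\alpha_i\in\arg\min_{a\in\mathcal A_1}\sum_{t=1}^T\rho_\tau\big(Y_{it}-\hat Q(X_{it},a)\big).
$$

Write $\mathbb E_i$ for expectation given $(\alpha_i,P_i)$, and put

$$
\dot Q(x)=\partial_aQ(x,\alpha_i),\qquad
\Sigma_i=\mathbb E_i[\dot Q(X)\dot Q(X)'],\qquad
D_i=\mathbb E_i[f_i(0|X)\dot Q(X)\dot Q(X)'].
$$

**Theorem 3.** *Fix a model in $\mathcal P$ and an individual with $\alpha_i$ in the interior of $\mathcal A_1$. Suppose that $T\to\infty$ and $N/(T^{(d+p+2)/(2s-2)}\log T)\to\infty$. Then, in the uniform norm on $\mathcal X$,*

$$
\sqrt T\,\big[\hat\beta(\cdot,\hat\alpha_i)-\beta(\cdot,\alpha_i)\big]\ \overset d\to\ \partial_a\beta(\cdot,\alpha_i)\,\mathcal Z,
\qquad \mathcal Z\sim\mathcal N\big(0,\tau(1-\tau)D_i^{-1}\Sigma_iD_i^{-1}\big).
$$

**Remark 2.1:** This is the limit that the same procedure has when $Q$ is known. It has no asymptotic bias, and there is no upper limit on $N$. For $d=p=1$ and $s=3$, the condition is $N\gg T\log T$. By comparison, the usual nonparametric rate from one individual's data is $T^{-(s-1)/(2s+d)}$.

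## 5 Conclusion

Under (A1)–(A4), heterogeneous quantile partial effects can be estimated without separability. Leaving the effects unobserved does not slow the rate until $N$ exceeds $T^{s-1+(d+p)/2}\log T$. Theorems 1 and 2 also give the exact order of the risk beyond that point, including for fixed $T$.

Our estimator is designed to attain the rate. It uses the known constants $s$, $p$ and $B$, and we have not studied its numerical performance. Data-driven tuning, serial dependence, and a limit law for $\hat\beta(x,a)$ at a fixed value of $a$ remain open.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

In this subsection, $C$, $c$ and the constants in $O(\cdot)$ **do not depend on $r$**, while $C'$ and $c'$ may. We take $r$ small enough for finitely many inequalities of the form $Cr\le c$.

Until the end of Lemma 4, we write $Q$ for $Q^*$ and $\alpha_i$ for $\phi(\alpha_i)$. Then $\alpha_i\in\mathcal A_{17/4}$, and its density is at most $2B$ and is at least $1/(2B)$ on $\mathcal A_{7/4}$. Let $\boldsymbol\tau=(\tau,\dots,\tau)'$, and let $e_j$ be the $j$-th unit vector.

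By (4) and the bounds on first and second derivatives, every $G\in\mathcal G$ satisfies

$$
G(x,b)=b_j+O(r),\qquad \partial_bG(x,b)=e_j+O(r)\qquad\text{for }x\in\mathcal X_j. \tag{A.1}
$$

By (A4), $F_i(u|x)-\tau$ has the sign of $u$, and

$$
B^{-1}\min\{|u|,1/B\}\le|F_i(u|x)-\tau|\le B|u|. \tag{A.2}
$$

**Lemma 1.** *Let $m$ be odd, $w\in[0,1]$ and $\langle w\rangle_m=1+m|w-\tau|$.*

*(i) $W_m(w)\ge0$, and $W_m(w)\ge c$ if $m|w-\tau|\le1$.*

*(ii) Let $(P,\nu)$ be $(W_m,2R)$ or $(K_m/m,\ s+2p+1)$. Then $|P(w)|\le C\langle w\rangle_m^{-\nu}$. If $n\ge2Rm$ and $S\sim\mathrm{Bin}(n,w)$, then*

$$
\big(\mathbb E\widehat P(S)^2\big)^{1/2}\le Ce^{Cm^2/n}\langle w\rangle_m^{-\nu}.
$$

*Proof.* For odd $m$, we have $\mathsf T_m(\zeta)=\pm\sin(m\arcsin\zeta)$. If $\zeta$ is real and $m|\zeta|\le1/2$, then $|\mathsf T_m(\zeta)|\ge(2/\pi)m|\zeta|$. This gives (i).

On the complex disc $|\zeta|\le3/4$, we have $|\arcsin\zeta|\le C|\zeta|$ and $|\Im\arcsin\zeta|\le C|\Im\zeta|$. Also $|\sin y|\le e^{|\Im y|}\min\{1,|y|\}$. So for complex $w$ within distance $1/2$ of $[0,1]$, the polynomial $P=W_m$ satisfies

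$$
|P(w)|\le Ce^{Cm|\Im w|}\langle w\rangle_m^{-\nu}. \tag{A.3}
$$

After the substitution $y=m(w-\tau)$, the equations (5) for the coefficients of $g_m$ have the Gram matrix with entries $\int y^{j+j'}W_m(\tau+y/m)\,dy$. By (i), its smallest eigenvalue is at least $c$. Hence $g_m$ exists and has bounded coefficients. Since $2R-(s-1)=s+2p+1$, the bound (A.3) also holds for $P=K_m/m$.

Both polynomials have degree at most $2Rm$. For $1\le j\le2Rm$, apply Cauchy's inequality on the circle of radius $j/(4Rm)$ around $w\in[0,1]$. Points $w'$ of this circle satisfy $\langle w'\rangle_m\ge\langle w\rangle_m/(1+j)$. Therefore

$$
|P^{(j)}(w)|\le j!\,(4Rm/j)^j\,Ce^{Cj}(1+j)^\nu\langle w\rangle_m^{-\nu}\le(Cm)^j\langle w\rangle_m^{-\nu}.
$$

Write $S$ as a sum of independent Bernoulli variables $\iota_1,\dots,\iota_n$. Then

$$
\widehat P(S)=\sum_j\frac{P^{(j)}(w)}{j!}\binom nj^{-1}\sum_{|A|=j}\prod_{t\in A}(\iota_t-w),
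$$

because both sides are functions of $S$ with the same mean under every success probability. Under success probability $w$, the products are orthogonal. Since $j!\binom nj\ge(n/e)^j$,

$$
\mathbb E\widehat P(S)^2\le\sum_j\frac{P^{(j)}(w)^2}{j!\,(n/e)^j}\le Ce^{Cm^2/n}\langle w\rangle_m^{-2\nu}.\qquad\square
$$

For $G\in\mathcal G$, define $H_i:\mathcal A\to[0,1]^p$ by

$$
H_{ij}(b)=\mathbb E_i\big[F_i\big(G(X,b)-Q(X,\alpha_i)\,\big|\,X\big)\ \big|\ X\in\mathcal X_j\big].
$$

Put $\bar K(w)=\prod_{j\le p}\bar m\langle w_j\rangle_{\bar m}^{-(s+2p+1)}$.

**Lemma 2.** *There are constants $c_0,c_1>0$, not depending on $r$ and with $pB_1c_0\le1/(2B)$, such that the following holds for every $G\in\mathcal G$ and every individual. Let $U_i=\{b:|b-\alpha_i|\le c_0\}$ and $\mathcal U=\{w:|w-\boldsymbol\tau|\le c_1\}$.*

*(i) On $U_i$, we have $|H_i(b)-H_i(b')|\ge c|b-b'|$. Moreover $H_i(U_i)\supset\mathcal U$, and $H_i$ and its inverse are $C^s$ there, with derivatives bounded by $C$.*

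*(ii) If $b\notin U_i$, then $H_i(b)\notin\mathcal U$.*

*(iii) For $0\le q\le s$,*

$$
\int_{\mathcal A}\bar K(H_i(b))\,|H_i(b)-\boldsymbol\tau|^q\,db\le C\bar m^{-q}.
$$

*Proof.* By (A.1), for $x\in\mathcal X_j$,

$$
G(x,b)-Q(x,\alpha_i)=b_j-\alpha_{ij}+O(r). \tag{A.4}
$$

For small $c_0$ and $r$, we have $U_i\subset\mathcal A$, and (A.4) lies in $[-1/B,1/B]$ when $b\in U_i$. Thus $H_i$ is $C^s$ on $U_i$ with bounded derivatives, and $H_i(\alpha_i)=\boldsymbol\tau+O(r)$.

The Jacobian matrix of $H_i$ on $U_i$ is $\Delta_i+O(c_0+r)$. Here $\Delta_i$ is diagonal, with entries $\mathbb E_i[f_i(0|X)\mid X\in\mathcal X_j]\in[1/B,B]$. Fix $c_0$ so that the remainder has operator norm at most $1/(2B)$ whenever $r\le c_0$.

Then $b\mapsto b-\Delta_i^{-1}(H_i(b)-w)$ is a contraction with constant $1/2$. It maps $U_i$ into itself if $|w-H_i(\alpha_i)|\le c_0/(2B)$. Together with the inverse function theorem, this proves (i) with $c_1=c_0/(4B)$.

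If $b\notin U_i$, then for some $j$ the quantity (A.4) has constant sign on $\mathcal X_j$ and modulus at least $c_0/2$. So (ii) follows from (A.2).

For (iii), substitute $w=H_i(b)$ on $U_i$ and use $\int\bar K(w)|w-\boldsymbol\tau|^qdw\le C\bar m^{-q}$. Off $U_i$, part (ii) gives $\bar K(H_i(b))\le C\bar m^{p-(s+2p+1)}\le C\bar m^{-s}$. $\square$

**Lemma 3.** *Let $T\ge T_0$, $\eta\le\eta_0$ and $\ell\ge C_2/T$. Let $G\in\mathcal G$ be nonrandom, with $\|G-Q\|_{\mathcal D}\le\eta$. With probability at least $1-C'T^{-s-1}$, the output $G^+$ of the update satisfies $\|G^+-Q\|_{\mathcal D}\le\eta/2$.*

*Proof.* From $\eta\le r^{2s}$ and $\ell=r\eta^{1/s}$ we get

$$
\ell\le r^3,\qquad \eta\le r\ell,\qquad \ell^s\le r\eta .
$$

For large $C_2$ and $T_0$ we have $n\ge2R\bar m$, so Lemma 1 applies.

Let $\lambda_i$ be the probability, given $(\alpha_i,P_i)$, that each of the first $2p$ blocks has $n$ periods to keep. The expected number of eligible periods in a block is at least $2n$. Chebyshev's inequality therefore gives $\lambda_i\ge1/2$ for large $T_0$.

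Given this event, the blocks are independent, and $S_{ij}(b)$ and $S_{i,p+j}(b)$ are $\mathrm{Bin}(n,H_{ij}(b))$. All moments of $V_i$ and $Z_i$ below are conditional on this event. In particular, $V_i$ and $Z_i$ are independent under $\mathbb E_i$.

**Step 1 (The error is nearly constant on a cell).** Let $v=G-Q$. Each point of $\mathcal D$ lies in a cube of side $\eta^{1/s}$ contained in $\mathcal D$. On that cube, the Taylor polynomial of $v$ of degree $s-1$ at the point is bounded by $C\eta$. By the equivalence of norms on polynomials, for every multi-index $\nu$ of order $j\le s$,

$$
\|\partial^\nu v\|_{\mathcal D}\le C\eta^{1-j/s}. \tag{A.5}
$$

Let $(x,a)\in\mathcal D$ and $(x',a')\in\mathcal X\times\mathcal A$ be at distance at most $t\ell$, where $t\ge1$. Taylor's formula gives

$$
|v(x',a')-v(x,a)|\le C\sum_{j=1}^s\eta^{1-j/s}(t\ell)^j\le Crt^s\eta. \tag{A.6}
$$

Now fix a cell with centre $(x_I,a)$. Put

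$$
v_0=v(x_I,a),\qquad t_i=1+|\alpha_i-a|/\ell,\qquad \varepsilon_i=t_i^s\eta .
$$

Call individual $i$ *near* if $t_i\le\ell^{-1/2}$, and *far* otherwise. For a near individual, $\varepsilon_i\le(\ell^{1/2}/r)^s\le r$. Since $\alpha_i$ has a bounded density,

$$
\mathbb E\,t_i^{-q}\le C\ell^p\qquad\text{for }q\ge p+1. \tag{A.7}
$$

**Step 2 (The factor $V_i$).** Choose $j$ with $|a_j-\alpha_{ij}|=|a-\alpha_i|$. By (A.1), for $x\in\mathcal X_j$,

$$
G(x,a)-Q(x,\alpha_i)=v(x,a)+(a_j-\alpha_{ij})(1+O(r)).
$$

If $|a-\alpha_i|\ge\ell$, this has constant sign and modulus at least $|a-\alpha_i|/2$. By (A.2), it follows that $1+m|H_i(a)-\boldsymbol\tau|\ge ct_i$. The same bound is trivial if $|a-\alpha_i|<\ell$. Lemma 1 then gives

$$
0\le\mathbb E_iV_i\le Ct_i^{-2R},\qquad \mathbb E_iV_i^2\le Ce^{C'/(T\ell^2)}t_i^{-4R}. \tag{A.8}
$$

We also have $|H_i(a)-\boldsymbol\tau|\le C(\eta+|a-\alpha_i|)$ and $\eta\le r\ell$. So Lemma 1(i) gives

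$$
\mathbb E_iV_i\ge c\qquad\text{whenever }|a-\alpha_i|\le c\ell. \tag{A.9}
$$

**Step 3 (The measured effect is insensitive to the error in $G$).** Let $i$ be near. By (A.6), $v(x,\alpha_i)=O(\varepsilon_i)$ for all $x$. By (4), the integral of $v(\cdot,\alpha_i)$ over $\mathcal X_j$ is zero. Expanding $F_i$ at zero therefore yields

$$
H_{ij}(\alpha_i)-\tau
=\frac{\int_{\mathcal X_j}v(x,\alpha_i)\,[\kappa_i(x)-\kappa_i(x_j)]\,dx}{P_i(X\in\mathcal X_j)}+O(\varepsilon_i^2)
=O(r\varepsilon_i).
$$

The last step uses the Lipschitz bound on $\kappa_i$, the bound $P_i(X\in\mathcal X_j)\ge r^d/B$, and $\varepsilon_i\le r$. By Lemma 2, the root $b_i=H_i^{-1}(\boldsymbol\tau)$ satisfies $|b_i-\alpha_i|\le Cr\varepsilon_i$.

Next, let

$$
\mu_i(b)=\mathbb E_i\hat\mu_i(b)=\frac1{\operatorname{vol}(I)}\int_I\big[F_i\big(G(x,b)+z-Q(x,\alpha_i)\,\big|\,x\big)-\tau\big]f_{X,i}(x)\,dx .
$$

For every individual, $|\mu_i|\le B$. For near $i$ and $b\in U_i$, the argument of $F_i$ has modulus at most $pB_1c_0+C\varepsilon_i\le1/B$. So $\mu_i$ is $C^s$ on $U_i$, with bounded derivatives.

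By (A.6), $v(x,\alpha_i)=v_0+O(r\varepsilon_i)$ on $I$. Let $\bar\kappa_i\in[B^{-2},B^2]$ be the average of $\kappa_i$ over $I$. Then

$$
\mu_i(b_i)=\mu_i(\alpha_i)+O(r\varepsilon_i)=\bar\kappa_i(v_0+z)+O(r\varepsilon_i). \tag{A.10}
$$

In particular, $\mu_i(b_i)=O(\varepsilon_i)$. With Lemma 2(i)–(ii), this gives

$$
|\mu_i(b)|\le C\big(\varepsilon_i+|H_i(b)-\boldsymbol\tau|\big)\qquad\text{for all }b\in\mathcal A. \tag{A.11}
$$

**Step 4 (The mean of $\Psi_i$).** Let $\mathbf K(w)=\prod_jK_{\bar m}(w_j)$, so that $|\mathbf K|\le C\bar K$. By unbiasedness and independence of the blocks,

$$
\mathbb E_iZ_i=\int_{\mathcal A}\mathbf K(H_i(b))\,\mu_i(b)\,db .
$$

By Lemma 2(iii), this is $O(1)$ for every individual, and the points with $H_i(b)\notin\mathcal U$ contribute $O(\bar m^{-s})$.

For near $i$, the remaining part equals $\int_{\mathcal U}\mathbf K\varphi\mathcal J\,dw$, where $\varphi=\mu_i\circ H_i^{-1}$ and $\mathcal J=|\det DH_i^{-1}|$. The function $\varphi$ is $C^s$ and the function $\mathcal J$ is $C^{s-1}$, both with bounded derivatives. Also $c\le\mathcal J\le C$.

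Write $\varphi\mathcal J=\varphi(\boldsymbol\tau)\mathcal J+(\varphi-\varphi(\boldsymbol\tau))\mathcal J$ and expand both factors at $\boldsymbol\tau$. Since $\varphi(\boldsymbol\tau)=O(\varepsilon_i)$ and $\varphi-\varphi(\boldsymbol\tau)$ vanishes at $\boldsymbol\tau$,

$$
\varphi(w)\mathcal J(w)=\varphi(\boldsymbol\tau)\mathcal J(\boldsymbol\tau)+\Pi(w-\boldsymbol\tau)
+O\big(\varepsilon_i|w-\boldsymbol\tau|^{s-1}+|w-\boldsymbol\tau|^s\big).
$$

Here $\Pi$ is a polynomial of degree less than $s$, with bounded coefficients and no constant term.

Extending the integral of the first two terms from $\mathcal U$ to $[0,1]^p$ costs $O(\bar m^{-s})$, and (5) then removes $\Pi$. The remainder contributes $O(\varepsilon_i\bar m^{1-s}+\bar m^{-s})$. Because $\bar m\ge1/\ell$, all these errors are $O(r\varepsilon_i)$. By (A.10),

$$
\mathbb E_iZ_i=\mathcal J(\boldsymbol\tau)\,\bar\kappa_i\,(v_0+z)+O(rt_i^s\eta)\qquad\text{for near }i.
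$$

For far $i$, (A.8) gives $|\mathbb E_iV_i\,\mathbb E_iZ_i|\le C\ell^{R}\le Cr\eta\ell^p$. Averaging over individuals and using (A.7), we obtain

$$
\mathbb E\Psi_i(z)=\Gamma\,(v_0+z)+O(r\eta\ell^p),\qquad c\ell^p\le\Gamma\le C\ell^p. \tag{A.12}
$$

Here $\Gamma=\mathbb E[\mathbf 1\{i\text{ near}\}\lambda_i\mathcal J(\boldsymbol\tau)\bar\kappa_i\,\mathbb E_iV_i]$ does not depend on $z$. Its lower bound follows from (A.9) and the lower bound on the density of $\alpha_i$.

**Step 5 (The second moment of $\Psi_i$).** We have $(\mathbb E_i\hat\mu_i(b)^2)^{1/2}\le|\mu_i(b)|+C(T\ell^d)^{-1/2}$. Also $\bar m^2/n\le C'(1+1/(T\ell^2))$. Minkowski's inequality and Lemma 1 give

$$
(\mathbb E_iZ_i^2)^{1/2}\le C'e^{C'/(T\ell^2)}\int_{\mathcal A}\bar K(H_i(b))\big[|\mu_i(b)|+(T\ell^d)^{-1/2}\big]db .
$$

For near $i$, use (A.11), Lemma 2(iii), and $\bar m^{-1}\le n^{-1/2}\le C'(T\ell^d)^{-1/2}$. The integral is then at most $C'[t_i^s\eta+(T\ell^d)^{-1/2}]$.

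For far $i$, the integral is at most $C[1+(T\ell^d)^{-1/2}]$, while $t_i^{-4R}\le\ell^{2R}\le\ell^p\eta^2$. Combining the two cases with (A.7) and (A.8),

$$
\mathbb E\Psi_i(z)^2\le C'e^{C'/(T\ell^2)}\,\ell^p\big[\eta^2+(T\ell^d)^{-1}\big]. \tag{A.13}
$$

**Step 6 (Contraction).** Since $\eta\ge\ell^s$, (A.13) shows that $n_2(\ell)\ge4\,\mathbb E\Psi_i(z)^2/(r\eta\ell^p)^2$ for large $C_1$. Each group mean is thus within $r\eta\ell^p$ of $\mathbb E\Psi_i(z)$ with probability at least $3/4$.

By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-n_1/8}\le T^{-(s+d+p+1)}$. There are at most $C'T^{d+p}$ pairs of a cell and a shift. So all medians are accurate with probability at least $1-C'T^{-s-1}$.

Some shift in the grid satisfies $|v_0+z|\le r\eta$. On the event above, (A.12) and the definition of $\hat z$ therefore give $|v_0+\hat z|\le Cr\eta$. By (A.6), $|G+\hat z-Q|\le Cr\eta$ throughout each cell.

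Since $Q\in\mathcal G$, projection at most doubles this error and adds $r\eta$. Hence $\|G^+-Q\|_{\mathcal D}\le Cr\eta$. The constant does not depend on $r$, so this is at most $\eta/2$ for small $r$. $\square$

**Lemma 4.** *With probability at least $1-C'T^{-s}$, we have $\|G_0-Q\|_{\mathcal D}\le\eta_0$.*

*Proof.* Put $\varepsilon=r\eta_0$. Take a cube $I$ of the starting partition, with centre $x_I$. By (A.2), for a suitable $C$, the two variables

$$
\pm\mathbf 1\{X_{it}\in I\}\big(\mathbf 1\{Y_{it}\le Q(x_I,\alpha_i)\pm C\varepsilon\}-\tau\big)
$$

have $\mathbb E_i$-mean at least $c'$. By Hoeffding's inequality, $\sup_x|\tilde Q_i(x)-Q(x,\alpha_i)|\le C\varepsilon$ except with probability $C'e^{-c'T}$. By (4), this implies $|\tilde\alpha_i-\alpha_i|\le C\varepsilon$.

Except with probability $C'e^{-c'\log^2T}$, every point of $\mathcal A_{3/2}$ is within $\varepsilon$ of the effect of one of the first $\lceil\log^2T\rceil$ individuals. On all these events, $\|\tilde G-Q\|_{\mathcal D}\le C\varepsilon$. Therefore $\|G_0-Q\|_{\mathcal D}\le Cr\eta_0\le\eta_0$. $\square$

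**Proof of Theorem 1.** We return to the original meaning of $Q$. By (A.1), the map $b\mapsto(\hat G(x_j,b))_{j\le p}$ is within $O(r)$ of the identity in $C^1$. So $\hat\phi$ is well defined, and $\hat Q$ and its derivatives up to order $s$ are always bounded by $C$.

If $T<T_0$, then $h\ge1/T_0$ and the theorem is immediate. Assume from now on that $T\ge T_0$.

We first check that there are enough individuals. The starting value uses at most $N/2$ of them, because $N\ge T^{p/(2s)}$. The values of $\ell$ decrease geometrically and are at least $C_2h$. For $C_2^2\ge2C_1$, they satisfy $C_1/(T\ell^2)\le L/2$. So the number of individuals used by the updates is at most

$$
\frac{C'}{C_2}\,e^{L/2}\,\big(h^{-p}+T^{-1}h^{-k}\big)\log T, \tag{A.14}
$$

where $C'$ does not depend on $C_2$.

If $\Lambda\le1$, then $L\le2$ and $T^{-1}h^{-k}\log T\le N$. Moreover, $T^p\le N^{2s}$ gives

$$
h^{-p}\log T\le CN^{(2s+p)/k}\log N\le CN .
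$$

If $\Lambda>1$, then $h\ge(TL)^{-1/2}$ gives

$$
e^{L/2}\big(h^{-p}+T^{-1}h^{-k}\big)\log T\le2e^{L/2}L^{k/2}N/\Lambda\le Ce^LN/\Lambda\le CN .
$$

In both cases, (A.14) is at most $N/2$ for large $C_2$.

There are at most $C'\log T$ updates, and each has $\ell\ge C_2/T$. Apply Lemma 4, and then apply Lemma 3 conditionally on the individuals already used. With probability at least $1-C'T^{-s}$,

$$
\|\hat G-Q^*\|_{\mathcal D}\le\eta,\qquad\text{where }\eta\le\min\{\eta_0,(C_2h/r)^s\}.
$$

For $a\in\mathcal A_1$, we have $\phi(a)\in\mathcal A_{3/2}$ and $Q(x,a)=Q^*(x,\phi(a))$. Thus $|\hat G(x_j,\phi(a))-a_j|\le\eta$, which gives $|\hat\phi(a)-\phi(a)|\le2\eta$. Together with (A.5), this yields

$$
\|\hat Q-Q\|_\infty\le C\eta,\qquad \|\hat\beta-\beta\|_\infty\le C\eta^{1-1/s}.
$$

The exceptional event contributes at most $C'T^{-s}\le C'h^s$ to either risk. $\square$

### A.2 Proof of Theorem 2

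We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the parameters of a set of hypotheses are pairwise at distance at least $\Delta$. The minimax risk is at least $c\Delta$ in each of the following cases:

- there are two hypotheses, at total variation distance at most $1/2$;
- there are $M+1\ge3$ hypotheses, and each has Kullback–Leibler divergence at most $(\log M)/10$ from the first.

**Step 1 (The submodel).** Let $\varrho=\min\{\tau,1-\tau\}/20$. Let $p_0$ be a density that equals $\varrho$ on $[-7,7]$ and has $\tau$-th quantile zero. Define

$$
\xi(y)=\frac{\varrho\,\mathbf 1\{y>7\}}{1-\tau-7\varrho}-\frac{\varrho\,\mathbf 1\{y<-7\}}{\tau-7\varrho},
\qquad p_\mu=p_0\,(1+\mu\xi).
$$

Then $|\xi|\le1/13$ and $\int\xi p_0=0$. For $|\mu|\le6$, $p_\mu$ is a density whose distribution function is $\tau+\varrho(y-\mu)$ on $[-7,7]$. The $\chi^2$ divergence between $p_\mu$ and $p_{\mu'}$ is at most $(\mu-\mu')^2$.

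Let $X_{it}$ be uniform and independent of $\alpha_i$. Let $Y_{it}$ have conditional density $p_{Q(X_{it},\alpha_i)}$.

Take smooth functions $\theta_j:\mathcal X\to[0,1]$ with disjoint supports and $\theta_j(x_j)=1$. Choose them to be constant on a cube $\mathcal X^\circ$ that contains no reference point. For $p=1$, we can take $\theta_1\equiv1$. Put $Q_0(x,a)=\sum_ja_j\theta_j(x)$.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. For a scale $\ell$, let $\psi_1,\dots,\psi_M$ be translates of $\psi(\cdot/\ell)$ with disjoint supports in $\mathcal X^\circ$, where $M\ge c\ell^{-d}$. All our alternatives have the form

$$
Q_l(x,a)=Q_0(x,a)+\delta\,\psi_l(x)\,\omega(a),\qquad \delta=c_2\ell^s. \tag{A.15}
$$

The function $\omega$ will satisfy $\sup|\omega|=\sup_{\mathcal A_1}|\omega|=1$, and its derivatives of order $j\le s$ will be bounded by $C\ell^{-j}$.

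For small $c_2$ and large $B_0$, these models satisfy (A1), (A2) and (A4). The functions $Q_0,\dots,Q_M$ are pairwise at distance at least $c\ell^s$, and their QPEs are pairwise at distance at least $c\ell^{s-1}$. It remains to choose $\ell$, $\omega$ and the law of $\alpha_i$.

Fix a smooth function $\chi\ge0$, compactly supported in $(0,1)$, with maximum one. Fix $c_3\le1/10$ smaller than the side of $\mathcal X^\circ$. In Steps 2 and 3, $\alpha_i$ is uniform on $\mathcal A_2$, and $T$ is large enough that $\log M\ge c\log T$.

**Step 2 (The oracle term).** Take $\ell=h_o$ and $\omega(a)=\prod_j\chi(a_j/\ell)$. Even when the effects are observed, the divergence of the sample under $Q_l$ from the sample under $Q_0$ is at most

$$
NT\delta^2\ell^{d+p}=c_2^2\log T .
$$

For small $c_2$, this proves (ii).

**Step 3 (The range $e\le\Lambda\le\sqrt T$).** Let $J=\lceil\log\Lambda\rceil$ and $\ell=c_3(TJ)^{-1/2}$. Define

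$$
\omega(a)=\binom J{\lfloor J/2\rfloor}^{-1}\sum_{q=0}^J(-1)^q\binom Jq\chi\Big(\frac{a_1}\ell-q\Big)\ \prod_{j\ge2}\chi\Big(\frac{a_j}\ell\Big).
$$

This function is supported in $[0,\bar\ell]\times[0,\ell]^{p-1}$, where $\bar\ell=(J+1)\ell\le1$ and $T\bar\ell^2\le J/25$. It is a $J$-th difference in $a_1$, so $\int\omega(a)a^\nu da=0$ whenever $\nu_1<J$.

Let $\mathsf f_l$ be the density of one individual's data under $Q_l$, relative to $(dx\,p_0(y)\,dy)^{\otimes T}$:

$$
\mathsf f_l=4^{-p}\int_{\mathcal A_2}\prod_{t=1}^T\big[1+Q_l(X_t,a)\xi(Y_t)\big]\,da .
$$

For $l=0$, restrict the integral to $|a|\le T^{-1/2}$, and apply Jensen's inequality with $\log(1+y)\ge y-y^2$. The terms linear in $a$ average to zero. Hence $\mathsf f_0\ge cT^{-p/2}$ everywhere.

Under the reference measure, the functions $\theta_1\xi,\dots,\theta_p\xi,\psi_l\xi$ are centred and orthogonal. The first $p$ have squared norm at most one, and the last has squared norm at most $\ell^d$. Put

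$$
A=T\delta^2\ell^d\le c_2^2\,T^{1-s-d/2}\le T^{-3/2}.
$$

Expanding the product into orthogonal terms gives

$$
\|\mathsf f_l-\mathsf f_0\|_{L^2}^2\le\sum_{q\ge1}\frac{A^q}{q!}\sum_{\nu\in\mathbb N_0^p}\frac{T^{\nu_1+\dots+\nu_p}}{\nu!}\Big(\int\omega^qa^\nu da\Big)^2 .
$$

Each integral is at most $\bar\ell^{\,\nu_1+1}\prod_{j\ge2}\ell^{\nu_j+1}$ in modulus. The sums over $\nu_2,\dots,\nu_p$ contribute a factor of at most $\ell^{2p-2}e^{(p-1)T\ell^2}\le C\ell^{2p-2}$.

For $q=1$, only $\nu_1\ge J$ contributes, and

$$
\sum_{\nu_1\ge J}\frac{(T\bar\ell^2)^{\nu_1}}{\nu_1!}\le\sum_{\nu_1\ge J}(e/25)^{\nu_1}\le2e^{-2J}.
$$

For $q\ge2$, the full sum over $\nu_1$ is at most $e^J$. Since $\bar\ell^2\ell^{2p-2}\le JT^{-p}$, the divergence for the whole sample is at most

$$
N\int\frac{(\mathsf f_l-\mathsf f_0)^2}{\mathsf f_0}
\le CNT^{-p/2}JA\,(e^{-2J}+Ae^J)
\le Cc_2^2\,J\Lambda\,(e^{-2J}+T^{-3/2}e^J)\log T .
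$$

We have $J\Lambda\le e^{2J}$ and $e^{3J}\le e^3T^{3/2}$. So the right side is at most $Cc_2^2\log T$. For small $c_2$, we obtain the lower bounds at scale $\ell\ge c(TL)^{-1/2}$.

**Step 4 (Large $\Lambda$, and observational equivalence).** Let $1\le J\le T+1$ and $\ell=c_3(TJ)^{-1/2}$, so that $J\ell\le1$. Consider the two models (A.15) with $l=1$ and

$$
\omega(a)=\pm\cos(\pi a_1/\ell).
$$

Their quantile functions are at distance at least $c\ell^s$, and their QPEs at distance at least $c\ell^{s-1}$.

In both models, let $\alpha_{i1}=U+\ell S$, where $U$ is uniform on $[-3,2]$ and $S\sim\mathrm{Bin}(J,1/2)$. Let the other coordinates be uniform on $[-2,2]$, with all these variables independent. Then (A3) holds for large $B_0$.

Condition on $U$ and on the other coordinates. Let $\mathbb P_q^\pm$ be the law of $T$ periods when the conditional quantile function is

$$
Q_0\big(x,(U+\ell q,a_2,\dots,a_p)\big)\pm\delta\psi_1(x)\cos(\pi U/\ell).
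$$

Since $\cos(\pi(U+\ell q)/\ell)=(-1)^q\cos(\pi U/\ell)$, the two conditional laws of an individual's data differ by $\mathbb D^+-\mathbb D^-$, where

$$
\mathbb D^\pm=2^{-J}\sum_{q=0}^J(-1)^q\binom Jq\mathbb P_q^\pm .
$$

The density of $\mathbb P_q^\pm$ relative to $\mathbb P_0^\pm$ is $\prod_t(1+\ell q\zeta_t)$. Under $\mathbb P_0^\pm$, the $\zeta_t$ are i.i.d. and centred, with $|\zeta_t|\le1$.

This density is a polynomial of degree at most $T$ in $\ell q$. Its coefficients are orthogonal, and the $j$-th has second moment at most $\binom Tj$. The $J$-th difference removes all powers below $J$.

If $J=T+1$, it follows that $\mathbb D^\pm=0$. In that case $\ell\ge c/T$, which proves (iii). For general $J$, the Cauchy–Schwarz inequality gives

$$
\|\mathbb D^\pm\|_{L^1}^2\le\sum_{j\ge J}\binom Tj(J\ell)^{2j}\le\sum_{j\ge J}(ec_3^2)^j\le e^{-2J}.
$$

Take $J=\min\{T+1,\lceil\log(2N)\rceil\}$. The laws of the two samples are then at total variation distance at most $1/2$.

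If $\Lambda\ge\max\{e,\sqrt T\}$, then $N\le\Lambda^{k+1}$, so $J\le CL$. We again obtain the lower bounds at scale $\ell\ge c(TL)^{-1/2}$.

**Step 5 (Conclusion).** For bounded $T$, part (i) follows from the two observationally equivalent models of Step 4, since $h\le1$.

For large $T$, Step 2 gives the scale $h_o$. Steps 3 and 4 give the scale $(TL)^{-1/2}$ when $\Lambda\ge e$. When $\Lambda<e$, we have $(TL)^{-1/2}\le e^{1/k}h_o$, so Step 2 suffices. $\square$

**Proof of Corollary 1.** By Theorems 1 and 2, the minimax risk has order $h^{s-1}$. If $\Lambda=O(1)$, then $h\asymp h_o$ and $\log(NT)\asymp\log T$. Along a subsequence with $\Lambda\to\infty$,

$$
\Big(\frac{\log(NT)}{NT}\Big)^{1/k}\le CT^{-1/2}\Big(\frac{\log\Lambda}\Lambda\Big)^{1/k}=o\big((T\log\Lambda)^{-1/2}\big)=o(h).
$$

This proves (i).

For (ii), take $N$ so large that $h=1/T$. The estimator $\hat\beta$ has the same law under observationally equivalent models. Theorem 1 and the triangle inequality give the upper bound, and Theorem 2(iii) gives the lower bound. $\square$

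### A.3 Proof of Theorem 3

The growth condition implies $N\ge T^{p/(2s)}$ eventually, and $\sqrt T\,h_o^{s-1}\to0$. We also have $\sqrt T\,(TL)^{-(s-1)/2}\to0$. This is immediate for $s\ge3$, and for $s=2$ the growth condition says that $\Lambda\to\infty$. Theorem 1 therefore gives

$$
\|\hat Q-Q\|_\infty+\|\hat\beta-\beta\|_\infty=o_P(T^{-1/2}). \tag{A.16}
$$

The estimator $\hat Q$ is independent of the individual's data. By conditioning and passing to subsequences, we may treat it as a nonrandom sequence that satisfies (A.16) and has uniformly bounded derivatives.

Put $\Delta_t(a)=\hat Q(X_{it},a)-Q(X_{it},\alpha_i)$, and let

$$
\begin{aligned}
M_t(a)&=\rho_\tau(u_{it}-\Delta_t(a))-\rho_\tau(u_{it})\\
&=-\Delta_t(a)\big(\tau-\mathbf 1\{u_{it}\le0\}\big)+\int_0^{\Delta_t(a)}\big(\mathbf 1\{u_{it}\le y\}-\mathbf 1\{u_{it}\le0\}\big)\,dy .
\end{aligned} \tag{A.17}
$$

Then $\hat\gamma=\sqrt T(\hat\alpha_i-\alpha_i)$ minimizes

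$$
\mathbb M_T(\gamma)=\sum_{t=1}^T\big[M_t(\alpha_i+\gamma/\sqrt T)-M_t(\alpha_i)\big].
$$

By (A.2) and the boundedness of $\Delta_t$, the mean $\mathbb E_iM_t(a)$ lies between two positive multiples of $\mathbb E_i\Delta_t(a)^2$. Since $\partial_aQ=e_j+O(r)$ on $\mathcal X_j$,

$$
\mathbb E_i\big[Q(X,a)-Q(X,\alpha_i)\big]^2\ge c'|a-\alpha_i|^2 .
$$

For the same reason, $D_i$ is positive definite. It follows that $\mathbb E_i\mathbb M_T(\gamma)\ge c'|\gamma|^2-o(1)$, uniformly in $\gamma$.

Each $M_t$ is Lipschitz in $a$. By Hoeffding's inequality, $\mathbb M_T-\mathbb E_i\mathbb M_T$ has sub-Gaussian increments for the metric $C|\gamma-\gamma'|$, uniformly in $T$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that this process is asymptotically equicontinuous on compact sets, and that its expected supremum in absolute value over $|\gamma|\le2^j$ is at most $C2^j$.

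On the shell $2^{j-1}<|\gamma|\le2^j$, the mean of $\mathbb M_T$ is at least $c'4^j$ for large $j$. By Markov's inequality, $\hat\gamma$ lies in this shell with probability at most $C'2^{-j}$. Hence $\hat\gamma=O_P(1)$.

For bounded $\gamma$, we have $\sqrt T\Delta_t(\alpha_i+\gamma/\sqrt T)=\gamma'\dot Q(X_{it})+o(1)$ uniformly. The integral in (A.17) has mean $\gamma'D_i\gamma/(2T)+o(1/T)$ and variance $O(T^{-3/2})$. With equicontinuity, this gives, uniformly on compact sets,

$$
\mathbb M_T(\gamma)=-\gamma'\mathbb S_T+\tfrac12\gamma'D_i\gamma+o_P(1),\qquad
\mathbb S_T=\frac1{\sqrt T}\sum_{t=1}^T\dot Q(X_{it})\big(\tau-\mathbf 1\{u_{it}\le0\}\big).
$$

Therefore $\hat\gamma=D_i^{-1}\mathbb S_T+o_P(1)\overset d\to\mathcal Z$. Finally, (A.16) and the uniform continuity of $\partial_a\beta$ give

$$
\sup_{x\in\mathcal X}\Big|\sqrt T\big[\hat\beta(x,\hat\alpha_i)-\beta(x,\alpha_i)\big]-\partial_a\beta(x,\alpha_i)\hat\gamma\Big|=o_P(1).\qquad\square
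$$
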